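# An Exact Model of Near-Linear Size for the Resource-Constrained Project Scheduling Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how small a Mixed-Integer Programming (MIP) model for the Resource-Constrained Project Scheduling Problem (RCPSP) can be. For $n$ jobs, the strongest model in Tesch's hierarchy of event-based models has $\Theta(n^3)$ binary variables. We give an exact model with $O(n\log n)$ binary variables whose total size, for fixed $\varepsilon>0$, exceeds the number of input entries by a factor of only $O(\log n)$. Its LP bound is never below those of the hierarchy and can be $\Omega(n)$ times larger. Up to a factor $1+\varepsilon$, it is also as strong as the time-indexed model with a constant-factor longer horizon, for all completion times at once. A second model, with $O(n^2)$ variables, extends the hierarchy itself by a further polyhedral inclusion. We prove that $\Omega(n\log n)$ integer variables are needed to represent all schedules and that $\Omega(n^2)$ variables are needed to extend the hierarchy.

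## 1 Introduction

An instance of the RCPSP consists of a set $\mathcal J$ of $n\ge2$ jobs, a set $\mathcal R$ of $K\ge1$ resources and an acyclic precedence relation $\mathcal P\subset\mathcal J\times\mathcal J$. Job $j$ runs without interruption for $p_j\ge1$ time units. Meanwhile it occupies $r_{jk}$ of the $R_k$ units of resource $k$, where $0\le r_{jk}\le R_k$. All data are integers. We seek a schedule of minimum makespan that respects precedences and capacities. The input has $O(N)$ entries, where $N=Kn+|\mathcal P|$.

The time-indexed model DDT [4, 14] has a good LP-relaxation, but its size depends on the horizon. The flow-based model of Artigues et al. [1] and the event-based models OOE and SEE of Koné et al. [8] avoid this dependence with quadratically many binary variables. Tesch [16] introduced the model DP, which has cubically many. For linear maps $\Phi_1,\Phi_2$ that preserve the event times, he proved

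$$\Phi_1(P_I^{DP})=\Phi_2(P_I^{SEE})=P_I^{OOE},\qquad \Phi_1(P^{DP})\subset\Phi_2(P^{SEE})\subset P^{OOE}.\tag{H}$$

Here $P^M$ is the LP-relaxation of a model $M$ and $P_I^M$ is its integer hull. In the later journal article [17], the strongest model of the hierarchy is called IEE.

Another line of work shrinks time-indexed models by merging periods into buckets. Riedler et al. [15] and Morin et al. [12] obtain relaxations of project scheduling problems in this way. Geometrically growing buckets are used by Hall et al. [7] and by Carrasco et al. [3], whose precedence constraints range over the transitive closure of $\mathcal P$. For unrelated machines without precedences, Li [9] approximates a time-indexed LP by an LP of near-linear size.

We improve on (H) in size and in strength. Our main model is exact and has size $O(\varepsilon^{-3}N\log n)$. To our knowledge, no exact horizon-independent model of subquadratic size was known, even for one resource and $O(n)$ precedences. A second model adds a new strongest member to (H) and has the least possible order of variables.

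The main model sorts the starts and ends of the jobs in a switching network. This idea is adapted from Goemans' formulation of the permutahedron [6]. Such networks also occur in QUBO models [5] and in proof verification [13]. We strengthen the model by measuring the part of each bucket that lies before and during a job, as in [12]. The main technical step shows that $O(\varepsilon^{-3}\log n)$ buckets per job, linked only along the given precedence arcs, nearly recover the time-indexed relaxation.

## 2 MIP Models

We add a dummy job $*$ with zero duration and demands, and put $\mathcal J^*=\mathcal J\cup\{*\}$ and $\mathcal P^*=\mathcal P\cup(\mathcal J\times\{*\})$. A vector $C\in\mathbb R^{\mathcal J^*}$ of completion times is *ordered* if $C_j\ge p_j$ for all $j$ and $C_i\le C_j-p_j$ for all $(i,j)\in\mathcal P^*$. Job $j$ is *active* during $[C_j-p_j,C_j)$. An ordered vector is a *feasible schedule* if the active jobs never exceed a capacity.

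Let $\ell$ be the componentwise smallest ordered vector, so that $\ell_*$ is the length of a critical path. We fix an integer $T$ that is at least the optimal makespan, for example $T=\sum_jp_j$. The set of feasible schedules with $C_*\le T$ is denoted by $\mathcal S_T$. We write $\mathrm{LP}(M)$ for the LP bound of a model $M$, and $\langle y\rangle=\min\{1,\max\{0,y\}\}$.

**Time-Indexed Model (DDT)** [4, 14]. For a horizon $H$, the binary variable $x_{jt}$ indicates that $j\in\mathcal J^*$ starts at $t\in\{0,\dots,H\}$. With $\hat x_j(t)=\sum_{s\le t}x_{js}$, the constraints are

$$\hat x_j(H)=1,\qquad \hat x_j(t)\le\hat x_i(t-p_i)\ \ \forall (i,j)\in\mathcal P^*,\qquad \sum_jr_{jk}\big(\hat x_j(t)-\hat x_j(t-p_j)\big)\le R_k\tag{1}$$

for all jobs, resources and integers $t$. The completion times are $C_j(x)=p_j+\sum_tt\,x_{jt}$, and $C_*(x)$ is minimized.

**Disaggregated Position Model (DP)** [16]. There are event times $t_1,\dots,t_{n+1}\ge0$, and we put $\mathcal V=\{1,\dots,n\}$. For $1\le v<w\le n+1$, the binary variable $z_{jvw}$ assigns the start event $v$ and the end event $w$ to job $j$. The model minimizes $t_{n+1}$ subject to

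$$\sum_{v<w}z_{jvw}=1\qquad\forall j\in\mathcal J\tag{2}$$

$$p_j\sum_{v\le v'<w'\le w}z_{jv'w'}\le t_w-t_v\qquad\forall j\in\mathcal J,\ v<w\tag{3}$$

$$\sum_jr_{jk}\sum_{v'\le v<w'}z_{jv'w'}\le R_k\qquad\forall k\in\mathcal R,\ v\in\mathcal V\tag{4}$$

$$\sum_{v'<w':\,w'>v}z_{iv'w'}+\sum_{v'<w':\,v'\le v}z_{jv'w'}\le1\qquad\forall(i,j)\in\mathcal P,\ v\in\mathcal V.\tag{5}$$

The map in (H) is $\Phi_1(z,t)=(u,t)$ with $u_{jv}=\sum_{v'\le v<w'}z_{jv'w'}$. As in (H), we consider DP without additional cutting planes.

### 2.1 The Switching Network Model

The *Switching Network Model* (SN) minimizes $C_*$ over continuous variables $C_j$ with

$$C\text{ ordered},\qquad C_*\le T,\tag{6}$$

subject to two further groups of constraints.

**(i) Network constraints.** A *switch* passes its two inputs to its two outputs, either straight or crossed. For every $m$ there is an acyclic network of $\sum_{i=1}^m\lceil\log_2i\rceil$ switches with $m$ inputs and $m$ outputs that can realize every permutation. This is due to Waksman [19] for powers of two and to Beauquier and Darrot [2] in general. We take $m=2n$.

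Every wire $a$ carries a vector $y^a$ of $1+K$ continuous variables. With $r_j=(r_{jk})_k$ and $R=(R_k)_k$, the input wires carry

$$(C_j-p_j,\ r_j)\quad\text{and}\quad(C_j,\ -r_j),\qquad j\in\mathcal J.$$

Let $U=(T,2R)$. A switch with inputs $a,b$ and outputs $a',b'$ has a binary variable $\xi$ and the componentwise constraints

$$y^{a'}+y^{b'}=y^a+y^b,\qquad|y^{a'}-y^a|\le\xi U,\qquad|y^{a'}-y^b|\le(1-\xi)U.\tag{7}$$

Let $(\tau_v,d_v)$ be the vector on the $v$-th output wire. With $\rho_0=0$, we require

$$\tau_1\le\dots\le\tau_{2n},\qquad\rho_v=\rho_{v-1}+d_v\le R\quad(v=1,\dots,2n).\tag{8}$$

**(ii) Bucket constraints.** Given $\varepsilon\in(0,1]$, put

$$\delta=1/\lceil320/\varepsilon\rceil,\qquad Q=24\,\delta^{-2}\lceil\log_2(1/\delta)\rceil.$$

The *grid points* are the numbers $i2^e$ with $i\in\{Q,\dots,2Q-1\}$ and $e\in\mathbb Z$. A *bucket* is an interval $I=[a,b]$ between consecutive grid points, so $b-a\le a/Q$. Let $f_I(s)$ be the length of $I\cap[0,s]$. Then $\sum_If_I(s)=s$ for $s\ge0$.

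Each $j\in\mathcal J^*$ has the window

$$W_j=\big[(1+\delta)\ell_j,\ \min\{2n\ell_j/\delta,\ (1+\delta)T\}\big].$$

Let $D_j$ consist of the endpoints of $W_j$ and of all $c\in W_j$ for which $c$ or $c-p_j$ is a grid point. We introduce continuous variables $\lambda_{jc}\ge0$ for $c\in D_j$ and abbreviate

$$\alpha_{jI}=\sum_c\lambda_{jc}f_I(c-p_j),\qquad\beta_{jI}=\sum_c\lambda_{jc}f_I(c).$$

The constraints are

$$\sum_c\lambda_{jc}=1,\qquad\sum_cc\,\lambda_{jc}\le(1+\delta)C_j\qquad\forall j\in\mathcal J^*\tag{9}$$

$$\beta_{iI}\le\alpha_{jI}\qquad\forall(i,j)\in\mathcal P^*,\ \forall I\tag{10}$$

$$\sum_jr_{jk}(\beta_{jI}-\alpha_{jI})\le(1+\delta)R_k|I|\qquad\forall k\in\mathcal R,\ \forall I.\tag{11}$$

All but finitely many of them hold trivially and are omitted, see Lemma 3.

### 2.2 The Cumulative Event Model

The *Cumulative Event Model* (CE) keeps the event times $t_v\ge0$ and the objective of DP. For each job $j$ it has three nondecreasing sequences $A_{jv},B_{jv},\pi_{jv}$ of continuous variables, which equal $0$ at $v=1$ and $1$ at $v=n+1$. They record whether $j$ has started before event $v$, whether it has ended by event $v$, and which fraction of it has been processed. For all $v\in\mathcal V$, $j\in\mathcal J$ and $k\in\mathcal R$ we require

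$$B_{jv}\le\pi_{jv}\le A_{jv},\qquad p_j(\pi_{j,v+1}-\pi_{jv})\le t_{v+1}-t_v\tag{12}$$

$$\sum_jr_{jk}(A_{j,v+1}-B_{jv})\le R_k,\qquad A_{j,v+1}\le B_{iv}\ \ \forall(i,j)\in\mathcal P\tag{13}$$

$$\sum_jr_{jk}p_j(\pi_{j,v+1}-\pi_{jv})\le R_k(t_{v+1}-t_v).\tag{14}$$

The increments of $\pi$ correspond to the duration variables of [16, Section 3], and (14) belongs to the class of cuts given there.

Integrality is imposed by a standard logarithmic encoding, see [18]. Let $\mathrm{bin}(v)\in\{0,1\}^{\lceil\log_2n\rceil}$ be the binary expansion of $v-1$. For every $j$, the two vectors

$$\sum_{v\in\mathcal V}(A_{j,v+1}-A_{jv})\,\mathrm{bin}(v),\qquad\sum_{v\in\mathcal V}(B_{j,v+1}-B_{jv})\,\mathrm{bin}(v)\tag{15}$$

are set equal to vectors of binary variables. Finally, let $\Phi_0$ be the linear map onto the coordinates $(u,t)$ given by $u_{jv}=A_{j,v+1}-B_{jv}$.

### 2.3 Relations Between the Models

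Let $\mathcal U_n$ be the instance with $n$ jobs, no precedences, one resource and $p_j=r_{j1}=R_1=1$.

**Theorem 1.** *For every instance, every integer $T$ not below the optimal makespan and every $\varepsilon\in(0,1]$, the following hold.*

*(a) SN has at most $2n\lceil\log_22n\rceil$ binary variables and $O(\varepsilon^{-3}N\log n)$ variables, constraints and nonzero coefficients. The vectors $C$ of its integer solutions form exactly the set $\mathcal S_T$.*

*(b) $\mathrm{LP}(SN)\ge\ell_*\ge\mathrm{LP}(DP)$. On $\mathcal U_n$ we have $\mathrm{LP}(DP)=1$ and $\mathrm{LP}(SN)\ge(n+1)/(2+2\varepsilon)$.*

*(c) For every point of $P^{SN}$ with completion times $C$ there is a point $x\in P^{DDT}$, for the horizon $43T$, with*

$$C_j(x)\le(1+\varepsilon)C_j\qquad\forall j\in\mathcal J^*.$$

*The horizon $\lfloor(1+\varepsilon)T\rfloor$ suffices if the capacities in DDT are raised to $(1+\varepsilon)R_k$.*

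**Theorem 2.** *CE has $O(n^2)$ variables, of which $2n\lceil\log_2n\rceil$ are binary, and $O(nN)$ constraints and nonzero coefficients. It satisfies*

$$\Phi_0(P_I^{CE})=\Phi_1(P_I^{DP})\qquad\text{and}\qquad\Phi_0(P^{CE})\subseteq\Phi_1(P^{DP}).$$

*The inclusion is strict whenever $\sum_jr_{jk}p_j>R_k\ell_*$ for some resource $k$.*

**Theorem 3.** *Let $M$ be a MIP model with $q$ integer variables, and consider the instance $\mathcal U_n$.*

*(a) If a linear map sends the integer solutions of $M$ onto $\mathcal S_T$, or onto the $\Phi_1$-image of the integer solutions of DP, then $q\ge\log_2n!$.*

*(b) If all integer variables are binary, $M$ has $q'$ inequalities, and a linear map sends $P_I^M$ onto $\operatorname{conv}\mathcal S_T$, then $q+q'\ge\log_2n!$.*

*(c) If a linear map sends $P_I^M$ onto $\Phi_1(P_I^{DP})$, then $M$ has at least $(n-1)^2$ variables.*

Thus, among models that represent all schedules, the number of binary variables of SN is worst-case optimal up to a factor $2+o(1)$. For fixed $K$ and $\varepsilon$ and $|\mathcal P|=O(n)$, its total size has the optimal order $n\log n$. By (H), Theorem 1(b) also compares SN with SEE and OOE. Theorem 1(c) covers the makespan and every nonnegative weighted sum of completion times.

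By Theorem 3(c), a model as small as SN cannot join the chain (H) through a linear map. Theorem 2 extends the chain with the smallest order of variables for which this is possible.

## 3 Exactness of the Network Model

The next three lemmas prove Theorem 1(a).

**Lemma 1.** *A vector $C$ extends to an integer solution of (6)–(8) if and only if $C\in\mathcal S_T$.*

*Proof.* For binary $\xi$, constraints (7) force each switch to pass or exchange its inputs. Hence the outputs of the network are a permutation of its inputs. By (8), for any time $t$, the outputs with $\tau_v\le t$ form an initial segment. Their vectors $d_v$ sum to the demand of the jobs active at $t$, so this demand is at most $R$.

Conversely, let $C\in\mathcal S_T$. Sort the inputs by time, with ends before starts at equal times, and set the switches to realize this order. Any two inputs differ by at most $U$, so (7) holds. Within a group of outputs with the same time $t$, the partial sums $\rho_v$ first decrease from the demand just before $t$ and then increase to the demand at $t$. This gives (8). ∎

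**Lemma 2.** *Every $C\in\mathcal S_T$ extends to a solution of (9)–(11).*

*Proof.* For $\gamma\ge1$, the relation $C_i\le C_j-p_j$ implies $\gamma C_i\le\gamma C_j-p_j$. So scaling by $\gamma$ keeps a vector ordered, and jobs that overlap after scaling also overlapped before. Pairwise overlapping intervals have a common point. Hence $(1+\delta)C$ is a feasible schedule.

Let $Z$ be uniform on $[n/\delta,2n/\delta]$ and put

$$X_j=\min\{(1+\delta)C_j,\ Z\ell_j\}\in W_j.$$

As a minimum of two ordered vectors, $X$ is ordered. A job that is active at time $t$ under $X$ is active at $t$ under $(1+\delta)C$ or under $Z\ell$. The latter has probability at most $(\delta/n)\,p_j/\ell_j\le\delta/n$. So the expected demand for resource $k$ under $X$ is at most $(1+\delta)R_k$ at all times.

The difference $f_I(X_j)-f_I(X_j-p_j)$ is the time for which $j$ is active in $I$. Therefore (9)–(11) hold if the sums over $c$ are replaced by expectations over $X_j$. The functions $c$, $f_I(c)$ and $f_I(c-p_j)$ are affine between consecutive points of $D_j$. Round $X_j$ randomly to its neighbours in $D_j$, preserving the conditional mean. This changes none of the expectations, and the resulting distribution is the required $\lambda_j$. ∎

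**Lemma 3.** *The system (9)–(11) can be written with $O(\varepsilon^{-3}N\log n)$ variables, constraints and nonzero coefficients.*

*Proof.* For $c\in W_j$, both $c$ and $c-p_j$ lie in the *range* $[\delta\ell_j,2n\ell_j/\delta]$ of $j$. Call a bucket *relevant* for $j$ if it meets this range. Every interval $[s,2s)$ with $s>0$ contains $Q$ grid points. So $|D_j|$ and the number of relevant buckets are $O(L)$, where

$$L=Q\log(n/\delta)=O(\varepsilon^{-3}\log n).$$

If $I$ lies to the left of the range of $j$, then $\alpha_{jI}=\beta_{jI}=|I|$. If it lies to the right, both are zero. Hence $j$ contributes to (11) only in its relevant buckets. Likewise, (10) is trivial if $I$ lies to the left of the range of $j$ or to the right of the range of $i$. Since $\ell_i\le\ell_j$, every other bucket is relevant for both jobs. With the relevant $\alpha_{jI},\beta_{jI}$ as variables, (10) and (11) therefore have size $O(NL)$.

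To define these variables sparsely, introduce the tail sums $\sum_{c'\ge c}\lambda_{jc'}$ by a recursion over $D_j$. For $I=[a,b]$ we have

$$\beta_{jI}=(b-a)\sum_{c\ge b}\lambda_{jc}+\sum_{a<c<b}(c-a)\lambda_{jc},$$

and each $\lambda_{jc}$ occurs in the last sum for at most one bucket. The same applies to $\alpha_{jI}$. These equations have size $O(L)$ per job. ∎

The constraints (6)–(8) have size $O(Kn\log n+|\mathcal P|)$, and the switches carry the only binary variables. Theorem 1(a) follows.

## 4 Transformations to the Event-Based Model

**Lemma 4.** *On every instance, $\mathrm{LP}(DP)\le\ell_*$.*

*Proof.* Let $\pi_j(t)=\langle(t-\ell_j+p_j)/p_j\rangle$ be the fraction of job $j$ that is processed by time $t$ under $\ell$. The sum $\sum_{j\in\mathcal J}\pi_j(t)$ is continuous and nondecreasing, and it runs from $0$ to $n$ on $[0,\ell_*]$. Choose $0=t_1<\dots<t_{n+1}=\ell_*$ such that it equals $v-1$ at $t_v$. Put

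$$z_{j,v,v+1}=\pi_j(t_{v+1})-\pi_j(t_v),$$

and set all other $z$-variables to zero.

Then (2) holds. The left side of (3) is $p_j(\pi_j(t_w)-\pi_j(t_v))\le t_w-t_v$. Moreover, $\sum_jz_{j,v,v+1}=1$ for every $v$, which gives (4) because $r_{jk}\le R_k$.

The two sums in (5) equal $1-\pi_i(t_v)$ and $\pi_j(t_{v+1})$. If one of them is zero, (5) holds. Otherwise $t_v<\ell_i\le\ell_j-p_j<t_{v+1}$. The sums then equal $z_{i,v,v+1}$ and $z_{j,v,v+1}$, whose total is at most one. ∎

*Proof of Theorem 2.* The size bounds follow from (12)–(15). Take a point of $P^{CE}$. For $\theta$ uniform on $(0,1)$, define

$$v_j=\min\{v:A_{j,v+1}\ge\theta\},\qquad w_j=\min\{w:B_{jw}\ge\theta\}.$$

Since $B_{jw}\le A_{jw}$, we have $v_j<w_j$. Put $z_{jvw}=\Pr(v_j=v,\,w_j=w)$, so that (2) holds. We have

$$\Pr(v_j\le v<w_j)=A_{j,v+1}-B_{jv},\qquad\Pr(w_i>v)+\Pr(v_j\le v)=1-B_{iv}+A_{j,v+1}.$$

Hence $\Phi_1(z,t)$ is the $\Phi_0$-image of the given point, and (13) gives (4) and (5). For $v<w$, (12) yields

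$$\Pr(v\le v_j,\ w_j\le w)=\max\{0,B_{jw}-A_{jv}\}\le\pi_{jw}-\pi_{jv}\le(t_w-t_v)/p_j,$$

which is (3). This proves the inclusion.

Each vector in (15) is a convex combination of distinct vertices of a cube. It is binary only if one coefficient equals one. Thus $A$, $B$ and $z$ are integral for every integer solution of CE.

Conversely, take an integer solution of DP. Its event times are nondecreasing by (3). If $z_{jvw}=1$, let $A_{je}$ and $B_{je}$ be the indicators of $e>v$ and $e\ge w$, and put $\pi_{je}=\langle(t_e-t_v)/p_j\rangle$. Then (3)–(5) give (12) and (13), and the vectors (15) are binary. Also

$$p_j(\pi_{j,e+1}-\pi_{je})\le u_{je}(t_{e+1}-t_e),$$

so (4) implies (14). The integer solutions of both models therefore have the same image, and so do their convex hulls.

Finally, summing (14) over $v$ gives $R_kt_{n+1}\ge\sum_jr_{jk}p_j$. Under the stated condition, this excludes the image of the point constructed in Lemma 4. ∎

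## 5 Transformation to the Time-Indexed Model

Constraints (10) and (11) control only averages over buckets, whereas (1) must hold at every time. We pass from one to the other by smoothing. A bucket may contain a long chain of short jobs, so we cannot afford an error of one bucket per precedence arc. Property (iii) of the next lemma avoids such errors. To obtain it, we let the kernel take slightly negative values.

**Lemma 5.** *There is a continuous function $\varphi:(0,\infty)^2\to[-\delta,1+2\delta]$ with the following properties.*

*(i) $\varphi(t,s)$ is nondecreasing in $t$, nonincreasing in $s$ and affine in $s$ on every bucket. For fixed $s$, it tends to $-\delta$ as $t\to0$.*

*(ii) $\varphi(t,s)\ge1$ whenever $t\ge(1+4\delta)s$.*

*(iii) With $\kappa=\delta^2/2$, we have $\varphi(t+p,s+p)\le\big(\tfrac t{t+p}\big)^\kappa\varphi(t,s)$ for all $p\ge0$.*

*Proof.* Put $\omega=6\delta^{-1}\ln(1/\delta)$, so that $e^{-\omega\delta}=\delta^6$. For $x\ge0$ define

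$$\sigma(x)=\frac1{1+e^{\omega(x-1+2\delta)}},\qquad\Gamma(x)=(1+3\delta)e^{-\delta x}\sigma(x),\qquad g=-\Gamma'=\big(\delta+\omega(1-\sigma)\big)\Gamma.$$

Then $\delta\Gamma\le g\le2\omega\Gamma$ and

$$(\ln g)'=-\delta-\omega(1-\sigma)+\frac{\omega^2\sigma(1-\sigma)}{\delta+\omega(1-\sigma)}\in[-2\omega,2\omega].\tag{16}$$

Let $\varphi(t,s)=\Gamma(s/t)-\delta$ if $s$ is a grid point, and interpolate linearly in $s$ on every bucket. Since $\Gamma$ decreases from at most $1+3\delta$ to zero, $\varphi$ has the stated range and satisfies (i).

For (ii), let $s$ lie in the bucket $[a,b]$. As $1/Q\le\delta^2$ and $\delta\le1/320$, we have $b/t\le(1+\delta^2)/(1+4\delta)\le1-3\delta$. Hence

$$\varphi(t,s)\ge\Gamma(1-3\delta)-\delta\ge(1+3\delta)(1-\delta)(1-\delta^6)-\delta\ge1.$$

For (iii), fix $t$ and a bucket $[a,b]$, and let $\bar g$ be the average of $g$ over $[a/t,b/t]$. We claim that

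$$xg(x)-\bar g\le-\kappa\big(\Gamma(x)-\delta\big)\qquad\text{for }x\in\{a/t,\,b/t\}.\tag{17}$$

Suppose first that $x\le1-\delta$. Then $[a/t,b/t]$ has length at most $1/Q$, and (16) gives $\bar g\ge e^{-2\omega/Q}g(x)\ge(1-\delta/2)g(x)$. Therefore

$$xg(x)-\bar g\le-\tfrac\delta2\,g(x)\le-\kappa\Gamma(x).$$

Now suppose that $x>1-\delta$. Since $xe^{-\omega x}$ decreases for $x\ge1/\omega$,

$$xg(x)+\kappa\Gamma(x)\le3\omega x\,\Gamma(x)\le6\omega x\,e^{-\omega(x-1+2\delta)}\le6\omega\delta^6\le36\delta^4\le\kappa\delta.$$

As $\bar g\ge0$, (17) holds in this case too.

For $s=(1-\eta)a+\eta b$ with $0<\eta<1$, we have

$$t\,\partial_t\varphi=(1-\eta)\tfrac at\,g\big(\tfrac at\big)+\eta\,\tfrac bt\,g\big(\tfrac bt\big),\qquad t\,\partial_s\varphi=-\bar g.$$

Thus (17) gives $t(\partial_t+\partial_s)\varphi\le-\kappa\varphi$. The continuous function $p\mapsto(t+p)^\kappa\varphi(t+p,s+p)$ therefore has a nonpositive derivative, except at the isolated values of $p$ where $s+p$ is a grid point. So it is nonincreasing, which is (iii). ∎

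A *fractional schedule of load $\gamma$* is a family of continuous distribution functions $F_j$, $j\in\mathcal J^*$, of nonnegative start times such that, for all real $t$,

$$F_j(t)\le F_i(t-p_i)\ \ \forall(i,j)\in\mathcal P^*,\qquad\sum_jr_{jk}\big(F_j(t)-F_j(t-p_j)\big)\le\gamma R_k\ \ \forall k.\tag{18}$$

For the rest of this section, fix a point of $P^{SN}$. Let $X_j$ be a random variable with distribution $\lambda_j$, and put $S_j=X_j-p_j>0$ and $m_j=\mathbb EX_j$. By (9), $m_j\le(1+\delta)C_j$.

**Lemma 6.** *There is a fractional schedule of load $1+5\delta$ with start times at most $(1+6\delta)T$ and mean completion times at most $(1+6\delta)m_j$.*

*Proof.* For $t>0$ define

$$F_j(t)=\big\langle\mathbb E\,\varphi(t,S_j)\big\rangle,\qquad G_j(t)=\big\langle\mathbb E\,\varphi(t,X_j)\big\rangle,$$

and let both be zero for $t\le0$. Each $S_j$ takes finitely many values, all in $(0,(1+\delta)T]$. By Lemma 5(i) and (ii), $F_j$ is continuous and nondecreasing, vanishes near zero, and equals one for $t\ge(1+6\delta)T$.

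The factor in Lemma 5(iii) does not depend on $s$, and $\langle cy\rangle\le\langle y\rangle$ for all $c\in(0,1]$ and all real $y$. Taking expectations gives $G_j(t+p_j)\le F_j(t)$ for $t>0$. Since $F_j$ vanishes near zero and $G_j$ is nondecreasing, $G_j$ vanishes on $(-\infty,p_j]$. Hence

$$G_j(t)\le F_j(t-p_j)\qquad\text{for all real }t.\tag{19}$$

We now verify (18), which is trivial for $t\le0$. Fix $t>0$ and take finitely many consecutive buckets that contain all values of all $S_j$ and $X_j$. On their union, Lemma 5 gives

$$\varphi(t,s)=\text{const}-\sum_Ih_If_I(s),\qquad h_I\ge0,\qquad\sum_Ih_I|I|\le1+3\delta.$$

Adding the inequalities (10) with weights $h_I$ yields $\mathbb E\,\varphi(t,S_j)\le\mathbb E\,\varphi(t,X_i)$ for $(i,j)\in\mathcal P^*$. With (19), we get

$$F_j(t)\le G_i(t)\le F_i(t-p_i).$$

The map $\langle\cdot\rangle$ is nondecreasing and 1-Lipschitz, so (19) also gives

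$$F_j(t)-F_j(t-p_j)\le F_j(t)-G_j(t)\le\sum_Ih_I(\beta_{jI}-\alpha_{jI}).$$

By (11), the load is at most $(1+3\delta)(1+\delta)\le1+5\delta$.

Finally, $\varphi\ge-\delta$ and Lemma 5(ii) imply

$$1-F_j(t)\le\mathbb E\max\{0,1-\varphi(t,S_j)\}\le(1+\delta)\Pr\big(t<(1+4\delta)S_j\big).$$

Integrating over $t>0$ bounds the mean start time by $(1+\delta)(1+4\delta)\,\mathbb ES_j\le(1+6\delta)\,\mathbb ES_j$. Adding $p_j$ completes the proof. ∎

To remove the excess load, we mix in a slower schedule that has spare capacity.

**Lemma 7.** *There is a fractional schedule of load $1/2$ with start times at most $43T$ and mean completion times $31.5\,m_j$.*

*Proof.* We have $m_j\ge p_j$, and summing (10) over all buckets shows that $m$ is ordered. Let $\tau>0$, and let $b\le2(1+\delta)\tau$ be the first grid point with $b\ge2\tau$. If $m_j\le\tau$, then $X_j\le b$ with probability at least $1/2$ by Markov's inequality. Summing (11) over the buckets in $(0,b]$ therefore gives

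$$\sum_{j:\,m_j\le\tau}r_{jk}p_j\le2(1+\delta)R_k\,b\le5R_k\tau.\tag{20}$$

Let $Z$ be uniform on $[21,42]$, and start job $j$ at time $Zm_j-p_j\le42(1+\delta)T\le43T$. The mean completion time is $31.5\,m_j$. The vector $Zm$ is ordered, so the first part of (18) holds.

Job $j$ can be active at time $t$ only if $20m_j\le t<42m_j$. In that case it is active with probability at most $p_j/(21m_j)\le2p_j/t$. By (20) with $\tau=t/20$, the expected demand at any time $t>0$ is at most $(2/t)\cdot5R_k\cdot t/20=R_k/2$. ∎

*Proof of Theorem 1(c).* Mix the fractional schedules of Lemmas 6 and 7 with weights $1-10\delta$ and $10\delta$. The mixture $F$ has start times at most $43T$ and load at most

$$(1-10\delta)(1+5\delta)+5\delta\le1.$$

Its mean completion times are at most

$$\big((1-10\delta)(1+6\delta)+315\delta\big)m_j\le(1+311\delta)(1+\delta)C_j\le(1+\varepsilon)C_j.$$

Put $x_{jt}=F_j(t+1)-F_j(t)$ for $t=0,\dots,43T$. Then $\hat x_j(t)=F_j(t+1)$ for all integers $t$, so (18) implies (1). Since $x_j$ is the distribution of the start time rounded down, $C_j(x)\le(1+\varepsilon)C_j$.

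For the second assertion, apply the same rounding to the schedule of Lemma 6 alone. ∎

*Proof of Theorem 1(b).* Constraint (6) gives $C_*\ge\ell_*$, and Lemma 4 gives $\ell_*\ge\mathrm{LP}(DP)$.

On $\mathcal U_n$ we have $\ell_*=1$, and (2) and (3) force $t_{n+1}\ge1$. Every $x\in P^{DDT}$ satisfies $\sum_{j\in\mathcal J}x_{jt}\le1$ for all $t$. Hence $\sum_{j\in\mathcal J}C_j(x)\ge n(n+1)/2$. The precedence constraints in (1) give $C_*(x)\ge C_j(x)$ for all $j$, so $C_*(x)\ge(n+1)/2$. Now apply part (c). ∎

## 6 Model Sizes

Part (a) of Theorem 3 uses the midpoint argument of Lubin, Zadik and Vielma [10, 11]. Part (b) adapts the face count of Goemans [6].

*Proof of Theorem 3.* In $\mathcal U_n$, the feasible schedules with $C_*=n$ are exactly those whose job completion times form a permutation of $(1,\dots,n)$. In an integer solution of DP, every job occupies at least one of the $n$ event intervals, and every interval holds at most one job. Hence $u$ is a permutation matrix, and all permutation matrices occur.

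(a) Choose one integer solution of $M$ for each of the $n!$ permutations. If $2^q<n!$, two of them agree modulo $2$ in all integer variables. Their midpoint is then an integer solution. In the first case, its image has $C_*=n$ and a smaller Euclidean norm than the permutation schedules, so it is not in $\mathcal S_T$. In the second case, its image has a fractional matrix $u$. Both are contradictions.

(b) The face $C_*=n$ of $\operatorname{conv}\mathcal S_T$ is a permutahedron with $n!$ vertices. Each vertex is the image of an integer solution. Fix the binary variables at their values in this solution. In the remaining polyhedron, the points that map to the vertex form a nonempty face, which is determined by its tight inequalities. Different vertices thus give different pairs of a binary vector and a set of inequalities. Hence $2^{q+q'}\ge n!$.

(c) The permutation matrices span an affine space of dimension $(n-1)^2$, and a linear map cannot increase dimension. ∎

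**Table 1.** Numbers of binary variables

| model | in general | $n=30$ | $n=120$ |
|---|---|---|---|
| OOE | $n^2$ | 900 | 14400 |
| SEE | $2n^2$ | 1800 | 28800 |
| DP | $n^2(n+1)/2$ | 13950 | 871200 |
| CE | $2n\lceil\log_2n\rceil$ | 300 | 1680 |
| SN | $\sum_{i\le2n}\lceil\log_2i\rceil$ | 297 | 1665 |

Table 1 gives the counts before preprocessing. We have not run computational experiments and make no claim about solution times. Unlike DP and CE, the model SN uses big-M coefficients, and the constants in its bucket constraints are large. Without the bucket constraints it remains exact, has size $O(Kn\log n+|\mathcal P|)$, and still has an LP bound of at least $\mathrm{LP}(DP)$.
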